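\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,booktabs,parskip,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gh}{\mathcal{G}_h}
\newcommand{\Es}{E_{\mathrm{step}}}
\newcommand{\Et}{E_{\mathrm{traj}}}
\newcommand{\Ler}{\mathcal{P}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[An order barrier for learning gradient flows]
{A sharp order barrier for learning gradient flows through fixed-step Runge--Kutta solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A gradient flow can be learned from trajectories by training a neural potential through an ODE solver. An unconstrained vector field can absorb the error of the solver to every order in the step size $h$. We prove that a smooth potential cannot. There is one explicit strictly convex potential in the plane such that, for every consistent $s$-stage Runge--Kutta method with a small fixed step, the $L^2$ error over a ball of initial points is at least $ch^{2s+1}$ after one step and at least $ch^{2s}$ along trajectories. These bounds hold for all learned potentials with bounded gradient and Hessian that are smooth on a length scale $h^{1-\eta}$, $\eta>0$. The Gauss methods attain both exponents. In dimension at least three, another explicit potential gives the same barrier for every smooth, orthogonally equivariant, $h$-independent rule that combines $s$ gradient evaluations. We also find the exact leading constant of the smallest one-step error.
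\end{abstract}

\maketitle

\section{Introduction}

Building physical structure into a model is a standard way to improve the learning of dynamical systems. The model is trained through a numerical solver, and the solver need not respect that structure. This paper determines what the mismatch costs for gradient flows $\dot x=-\nabla f(x)$.

{\bf Learning gradient flows.} The optimal control networks (OCN) of Tian, Ganapathysubramanian and Liu \cite{TGL} replace $f$ by a network $G$. Training minimizes the squared distance $J$ between solutions of $\dot y=-\nabla G(y)$ and data sampled with step $\Delta t$. Theorem 2 of \cite{TGL} bounds the errors in the solution and in the vector field by
\begin{equation}\label{ocn}
C\big(\sqrt J+(\Delta t)^2\big)\qquad\text{and}\qquad C\big(\sqrt J/\Delta t+\Delta t\big),
\end{equation}
and the authors expect training to make $J$ zero or very small. Their analysis solves the learned equation exactly, whereas their algorithm uses a Runge--Kutta method. We ask how small the computed loss can be, and hence what order of accuracy any improved analysis of the algorithm could reach.

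{\bf Absorbing the error of the solver.} The classical order of the solver does not answer this question, because training may move the model away from the truth in order to cancel the discretization error. For an unconstrained vector field this succeeds to all orders, even with Euler's method. The field that does so is given by the inverse modified equation \cite{CHV,ZJZT}. For Hamiltonian networks it also succeeds to all orders if the solver is symplectic, and one implicit stage is enough \cite{ZJT,DM}.

We show that no Runge--Kutta method plays this role for gradient flows. With $s$ stages the best possible order is $2s$, although the potential may be chosen with full knowledge of $f$, the solver and the step. The argument has three steps.
\begin{enumerate}
\item Testing the residual against divergence-free fields removes the learned potential. What remains is the first term of the inverse modified equation that is not a gradient.
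\item We compute the curl of that equation to second order around a uniform flow. It is governed by a power series $D(z,w)$, which compares the rotation produced by the exact flow with the rotation produced by the solver.
\item We pair $D$ with two polynomials of degrees $s$ and $s-1$. The contribution of the solver vanishes, and that of the exact flow is a nonzero multiple of a weighted integral of a square.
\end{enumerate}

Our contributions are as follows. The error bounds concern small fixed steps, errors integrated over a ball of initial points, and learned potentials that are smooth on a scale $h^{1-\eta}$ (Assumption 2).
\begin{itemize}
\item If the first non-gradient term has order $h^q$, the smallest one-step error is $(\kappa+o(1))h^{q+1}$ with an explicit $\kappa>0$. The trajectory error is at least $ch^q$ (Theorem \ref{floor}).
\item For the strictly convex potential $-x_1+\exp(x_2+x_1^2/2)$, every consistent $s$-stage Runge--Kutta method has $q\le 2s$. The Gauss methods have $q=2s$ (Theorem \ref{rk}).
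\item In dimension at least three, the barrier extends to smooth nonlinear solvers with $s$ evaluations that commute with orthogonal maps (Theorem \ref{iso}).
\item For the Dormand--Prince formula of \cite{TGL}, run with a fixed step, the optimal order on our planar example is five. For one-stage methods the computed trajectories cannot be better than second order, the exponent in the first bound of (\ref{ocn}).
\end{itemize}

\subsection{Further related works}

{\bf Solvers in the training loop.} The closest work is that of Zhu, Jin, Zhu and Tang \cite{ZJZT}. For analytic models they bound the distance to the inverse modified equation by a loss measured on a complex neighborhood. They also show that, for Hamiltonian data, this equation is always Hamiltonian exactly when the solver is symplectic. David and M\'ehats \cite{DM} observed that Euler's method forces a positive loss on Hamiltonian networks and that symplectic solvers remove it. The idea that a failure of structure produces a loss floor comes from these papers and \cite{ZJT}. Our Lemma \ref{weak} is a weak, real-variable counterpart of the estimate in \cite{ZJZT}. To our knowledge, the obstruction for all Runge--Kutta methods and its sharp order are new.

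Other artifacts of the solver are studied in \cite{LT}. Sch\"otz and Siebel \cite{SS} prove lower bounds for learning ODEs that come from noise and aliasing. Our bounds persist when $f$ is known.

{\bf Structure-preserving integration.} Suitable Runge--Kutta methods decrease the energy of a gradient system \cite{HS,HL}. This does not make their steps the flow maps of Euclidean gradient systems. The first correction in the modified equation of Euler's method is a gradient \cite{BD}. Further terms are studied in \cite{RWQD}, and for this one method the failure at the next order is a direct calculation. A known impossibility theorem of a similar kind is that B-series integrators cannot preserve volume \cite{CM,IQT}.

Our proof borrows two classical ideas. One is the commutator term of the Magnus expansion \cite{Mag}. The other is the use of the node polynomial to show that Gauss quadrature is optimal.

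Section 2 sets up the problem. Section 3 gives the error bounds in terms of $q$, and Section 4 gives the barrier for $q$. Section 5 treats particular methods, and Section 6 discusses limitations. The proofs of the theorems are in the appendices.

\section{Method}

\subsection{Problem setup}
Let $f:\R^d\to\R$ be the true potential, let $X=-\nabla f$, and let $\varphi_t$ be the flow of $X$. The initial points range over an open ball $\Omega$. We take the solver step $h$ equal to the sampling step $\Delta t$. Substeps are treated in Section \ref{sub}.

A \emph{solver with $s$ evaluations} consists of smooth maps $\zeta_0,\dots,\zeta_s:(\R^d)^s\to\R^d$ satisfying the consistency condition $\zeta_0(v,\dots,v)=v$. Its step for a vector field $F$ is $\Psi_h^F(x)=x+hV_h[F](x)$, where
\begin{equation}\label{solver}
g_i=F\big(x+h\zeta_i(g_1,\dots,g_s)\big)\quad(1\le i\le s),\qquad V_h[F](x)=\zeta_0(g_1,\dots,g_s).
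\end{equation}
If $F$ is bounded and Lipschitz and $h$ is small, the contraction principle gives unique stages $g_i$. Runge--Kutta methods, explicit or implicit, are the case
\[
\zeta_i=\sum_j a_{ij}g_j,\qquad \zeta_0=\sum_j b_jg_j,\qquad \sum_jb_j=1.
\]
Their nodes are $c_i=\sum_ja_{ij}$.

\subsection{Loss function}
For a learned potential $G$ and a fixed horizon $T>0$, put $\Psi=\Psi_h^{-\nabla G}$ and
\begin{align*}
\Es(G)&=\|\Psi-\varphi_h\|_{L^2(\Omega)},\\
\Et(G)&=\Big(h\sum_{1\le n\le T/h}\|\Psi^n-\varphi_{nh}\|_{L^2(\Omega)}^2\Big)^{1/2}.
\end{align*}
For a uniform initial point in $\Omega$, the expected computed OCN loss of a whole trajectory is $\Et^2/(h|\Omega|)$. For a two-point batch, the batch size recommended in \cite{TGL}, it is $\Es^2/|\Omega|$.

\subsection{The inverse modified equation}
An expression in $F$ has \emph{weight $j$} if it is a finite sum of terms
\[
a(F)\,\partial^{\alpha_1}F_{i_1}\cdots\partial^{\alpha_m}F_{i_m},\qquad |\alpha_1|,\dots,|\alpha_m|\ge1,\qquad |\alpha_1|+\dots+|\alpha_m|=j,
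\]
with $a$ smooth. Consider formal series $F+\sum_{j\ge1}h^jV_j[F]$ in which $V_j$ has weight $j$. They are closed under substitution, and inverses can be computed recursively, so they form a group. Expanding (\ref{solver}) shows that the Taylor series of $V_h$ belongs to this group. So does the series of the exact increment $W_h[F]$, for which $x+hW_h[F](x)$ is the time-$h$ flow of $F$.

Let $U_h[F]=F+\sum_{j\ge1}h^jU_j[F]$ be the inverse of $V_h$. The inverse modified field \cite{CHV,ZJZT} is
\begin{equation}\label{imde}
\widetilde X=U_h\big[W_h[X]\big]=X_0+hX_1+h^2X_2+\cdots,\qquad X_0=X.
\end{equation}
It is the unique formal solution of $V_h[\widetilde X]=W_h[X]$. Truncating it after $h^N$ gives a field with one-step error $O(h^{N+2})$. This is why unconstrained models have no order barrier.

We define the \emph{gradient order} of the solver at $f$ by
\[
q(f)=\min\{j\ge1:\ X_j\text{ is not a gradient on }\Omega\},
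\]
with $q(f)=\infty$ if there is no such $j$. A method of classical order $p$ has $X_1=\dots=X_{p-1}=0$, so $q(f)\ge p$. The gap can be arbitrarily large (Section \ref{gap}).

\section{Error analysis}

We use the following assumptions on the true and learned potentials.

{\bf Assumption 1.} $f$ is smooth, and its derivatives of every positive order are bounded on $\R^d$.

The fields $X_j$ on $\Omega$ depend only on $f$ on $\Omega$. Potentials given by formulas are therefore understood to be cut off outside a neighborhood of $\overline\Omega$.

{\bf Assumption 2.} Fix $0<\eta\le1$, an integer $K$ and $M>0$, and put $\ell=h^{1-\eta}$. The learned potential belongs to the class $\Gh$ of smooth functions on $\R^d$ with
\[
\|\nabla G\|_\infty\le M,\qquad \|\nabla^{j+1}G\|_\infty\le M\ell^{1-j}\quad(1\le j\le K).
\]

The case $j=1$ is the Lipschitz assumption of \cite{TGL}. A tanh network with parameters in a bounded set, as used there, satisfies Assumption 2 with $\eta=1$ for every $K$ and a suitable $M$. Taking $\eta$ small admits networks of any size that oscillate on scales almost as short as one step.

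Recall the Helmholtz--Weyl decomposition \cite[Chapter I, \S1]{Tem}. The space $L^2(\Omega;\R^d)$ is the orthogonal sum of $\nabla H^1(\Omega)$ and the closure of the smooth, compactly supported, divergence-free fields. Let $\Ler$ be the projection onto the second summand.

\begin{theorem}\label{floor}
Fix a solver and let $f$ satisfy Assumption 1, with $q=q(f)<\infty$. In Assumption 2 let $K\ge2\lceil(q+1)/\eta\rceil+1$ and $M>\max_{0\le j\le K}\|\nabla^{j+1}f\|_\infty$. Then $\kappa=\|\Ler X_q\|_{L^2(\Omega)}$ is positive, and the following hold as $h\to0$.
\begin{enumerate}
\item[(i)] The smallest one-step error is
\[
\inf_{G\in\Gh}\Es(G)=(\kappa+o(1))\,h^{q+1}.
\]
\item[(ii)] There is $c>0$ such that $\inf_{G\in\Gh}\Et(G)\ge ch^q$ for small $h$.
\item[(iii)] If $G_h\in\Gh$ and $\Es(G_h)=(\kappa+o(1))h^{q+1}$, then
\[
h^{-q}\Big(-\nabla G_h-\sum_{j=0}^{q-1}h^jX_j\Big)\longrightarrow X_q-\Ler X_q
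\]
in distributions on $\Omega$. If also $\dv X_q\not\equiv0$ on $\Omega$, then $\|\nabla G_h-\nabla f\|_{L^1(\Omega)}\ge ch^q$ for some $c>0$ and small $h$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{pf1}. Parts (i) and (ii) concern the global infimum, so they apply to every training algorithm.

\section{Time-discretization}

It remains to find how large the choice of solver can make $q$.

\subsection{Runge--Kutta methods}
Given real numbers $a_{ij},b_i,c_i$ with $\sum_i b_i=1$, define
\begin{align*}
B(z)&=\sum_ib_ie^{c_iz},& A(z,w)&=\sum_{i,j}b_ia_{ij}e^{c_iz+c_jw},\\
B_0(z)&=\int_0^1e^{tz}\,dt,& A_0(z,w)&=\int_0^1\!\!\int_0^te^{tz+t'w}\,dt'\,dt.
\end{align*}
The first line describes the solver and the second describes the exact flow. Since $B(0)=1$, we can form the power series $\rho=B_0/B$ and
\begin{equation}\label{D}
\begin{aligned}
\Gamma(z,w)&=A_0(z,w)-\rho(z)\rho(w)A(z,w),\\
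D(z,w)&=\Gamma(z,w)-\Gamma(w,z).
\end{aligned}
\end{equation}
The factor $\rho$ is the correction by which training cancels the quadrature error of the solver. Let $\nu$ be the lowest total degree of a nonzero term of $D$.

\begin{theorem}\label{rk}
Let $d\ge2$, let $\Omega$ be any ball, and let
\[
f_2(x)=-x_1+\exp\big(x_2+x_1^2/2\big).
\]
Every consistent Runge--Kutta method with at most $s$ distinct nodes satisfies
\[
q(f_2)\le\nu+1\le2s.
\]
The $s$-stage Gauss method has $q(f_2)=2s$. Moreover, for each such Runge--Kutta method and every smooth $f$, we have $q(f+\lambda f_2)\le2s$ for all but at most $2s+1$ real values of $\lambda$.
\end{theorem}

The proof is in Appendix \ref{pf2}. In the plane the Hessian of $f_2$ is positive definite everywhere. The last assertion shows that the obstruction is typical: it is present after arbitrarily small perturbations of any potential.

\subsection{Nonlinear solvers}
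One might try to do better with coefficients that depend on the computed gradients. Call a solver \emph{isotropic} if
\[
\zeta_i(Rg_1,\dots,Rg_s)=R\,\zeta_i(g_1,\dots,g_s)\qquad(0\le i\le s)
\]
for every orthogonal matrix $R$. This includes Runge--Kutta formulas whose coefficients are smooth functions of the inner products $g_i\cdot g_j$.

\begin{theorem}\label{iso}
Let $d\ge3$, let $\Omega$ meet the $x_1$-axis, and let
\[
f_3(x)=-x_1-e^{x_1^2/2}\big(x_2^2/2+x_1x_2x_3\big).
\]
Every isotropic solver with $s$ evaluations satisfies $q(f_3)\le2s$.
\end{theorem}

The proof is in Appendix \ref{pf3}. Combining the three theorems gives the barrier.

\begin{corollary}
In the setting of Theorem \ref{rk} or \ref{iso}, let the true potential be $f_2$ or $f_3$, respectively. Fix $0<\eta\le1$, $K\ge2\lceil(2s+1)/\eta\rceil+1$ and $M>0$. There are $c,h_0>0$ such that
\[
\Es(G)\ge ch^{2s+1},\qquad \Et(G)\ge ch^{2s}\qquad(0<h<h_0,\ G\in\Gh).
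\]
The $s$-stage Gauss method attains both exponents when $G$ is the true potential.
\end{corollary}

Indeed, increasing $M$ only enlarges $\Gh$, and the Gauss method has classical order $2s$ \cite{B64}.

\begin{remark}\label{bea}
Theorems \ref{rk} and \ref{iso} also hold if $q$ is defined from the modified equation of backward error analysis, that is, from the formal solution of $W_h[\widehat X]=V_h[X]$. In particular, no consistent Runge--Kutta method has a modified equation that is a Euclidean gradient flow for every potential in dimension $d\ge2$. See the end of Appendix \ref{pf3}.
\end{remark}

\section{Examples}

Table \ref{tab} lists the gradient orders computed in this section.

\begin{table}[ht]
\caption{Classical order and gradient order. For the potential $f_2$, the smallest one-step error has exact order $h^{q+1}$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Stages & Order $p$ & $q(f_2)$\\
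\midrule
Explicit Euler & 1 & 1 & 2\\
Two-stage method (\ref{two}) & 2 & 2 & 3\\
Classical Runge--Kutta & 4 & 4 & 4\\
Dormand--Prince & 7 & 5 & 5\\
Gauss & $s$ & $2s$ & $2s$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Dormand--Prince and other standard methods}
Suppose a method has order $p\ge2$ and satisfies the simplifying condition $\sum_ib_ia_{ij}=b_j(1-c_j)$. Put
\[
\mu=\frac1{p+1}-\sum_ib_ic_i^p .
\]
The quadrature conditions give $\rho(z)=1+\mu z^p/p!+O(z^{p+1})$ and $\sum b_ia_{ij}c_j^{p-1}=1/p-\sum b_jc_j^p$. Hence the coefficient of $z^{p-1}w^0$ in $D$ is
\[
\frac1{(p-1)!}\Big[\mu-\Big(\frac1{p(p+1)}-\sum_{i,j}b_ia_{ij}c_j^{p-1}\Big)\Big]=\frac{2\mu}{(p-1)!}.
\]
If $\mu\ne0$, then $\nu\le p-1$, and Theorem \ref{rk} gives $q(f_2)=p$.

The simplifying condition holds for the fifth-order formula of Dormand and Prince \cite{DP}, and there
\[
\sum_ib_ic_i^5=\frac{81}{74200}+\frac{16}{75}-\frac{256}{1431}+\frac{11}{84}=\frac{899}{5400},\qquad \mu=\frac1{5400}.
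\]
Its smallest one-step and trajectory errors on $f_2$ therefore have exact orders $h^6$ and $h^5$. Training gains no order over the choice $G=f_2$. The same argument covers the classical fourth-order method, for which $\mu=-1/120$.

For these two methods and the Gauss methods, the vector-field bound of Theorem \ref{floor}(iii) also applies. Let $v=-\exp(x_2+x_1^2/2)$. By (\ref{lin}) below, the part of $\dv X_p$ proportional to $e^{x_2}$ is $(\mu/p!)\,\partial_1^p\Delta v$, which is not zero on any ball.

\subsection{Methods for which training raises the order}\label{gap}
For Euler's method $X_1=\frac12X'X=\frac14\nabla|X|^2$. Thus $q\ge2$ for every $f$, and $q(f_2)=2$.

Next take the explicit second-order method
\begin{equation}\label{two}
a_{21}=\tfrac13,\qquad b_1=-\tfrac12,\qquad b_2=\tfrac32 .
\end{equation}
Here $X_1=0$ and
\[
X_2=\tfrac1{12}X''(X,X)+\tfrac16X'X'X=\tfrac1{12}\nabla(X\cdot X'X).
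\]
So $q\ge3$ for every $f$, although no explicit two-stage method has classical order three. Expansion gives $D=(z^2-w^2)/18+\cdots$, so $q(f_2)=3$.

Finally, the classical order gives no upper bound on $q$. The elementary weights of a Runge--Kutta method can be prescribed on any finite set of rooted trees \cite[\S317]{B08}. For each $N\ge2$ there is therefore a method whose step agrees with the time-$h$ flow of $F+hF'F$ up to $O(h^{N+1})$. It has classical order one, and
\[
\widetilde X+h\widetilde X'\widetilde X=X+O(h^N).
\]
Since $F'F=\frac12\nabla|F|^2$ for gradient fields $F$, induction shows that $X_1,\dots,X_{N-1}$ are gradients. Hence $q\ge N$ for every $f$. Theorem \ref{rk} thus does not follow from the classical bound $p\le2s$.

\subsection{Substeps and finite data}\label{sub}
Suppose each sampling interval is divided into a fixed number $m$ of equal steps. The composite solver has inverse modified field $\sum_j(h/m)^jX_j$, since each substep then reproduces $\varphi_{h/m}$ formally. So $q$ is unchanged, and $\kappa$ becomes $\kappa m^{-q}$.

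The floor is also visible on dense finite samples. The function $(\Psi-\varphi_h)/h$ is uniformly Lipschitz by Lemma \ref{weak}, and its maximum norm on $\overline\Omega$ is at least $ch^q$ by Theorem \ref{floor}. If the initial points are $c'h^q$-dense in $\Omega$ with $c'$ small, every $G\in\Gh$ has one-step error at least $ch^{q+1}/2$ at one of them.

\section{Discussion}

Unconstrained and Hamiltonian models can be made to fit their data to all orders with a one-stage solver. We have shown that smooth gradient models are limited to order $2s$ with $s$ stages. Larger networks in $\Gh$, longer training and exact adjoint gradients do not change this. The floor is small for accurate solvers, but it is of second order for Euler's method and the implicit midpoint rule.

Several cases remain open. Assumption 2 excludes potentials that oscillate on the scale of one step, and we do not know whether a Hessian bound alone suffices. We do not treat adaptive step selection with rejected steps, which the experiments in \cite{TGL} use. Theorem \ref{iso} leaves out nonlinear solvers in the plane. Finally, the exponent $2s$ is attained by implicit methods. Example (\ref{two}) shows that explicit methods can exceed $s$, and their sharp barrier is unknown.

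\appendix

\section{Proof of Theorem \ref{floor}}\label{pf1}

For $G\in\Gh$ write
\[
Y=-\nabla G,\qquad V=V_h[Y],\qquad W=W_h[X],\qquad r=V-W,
\]
so that $\Es(G)=h\|r\|_{L^2(\Omega)}$. Brackets denote the inner product of $L^2(\Omega)$. Constants may depend on the test function, but not on $h$ or $G$.

\begin{lemma}\label{weak}
For small $h$, the fields $V$ and $W$ are uniformly Lipschitz on $\R^d$. For each $\psi\in C_c^\infty(\Omega;\R^d)$,
\begin{equation}\label{key}
\Big|\Big\langle Y-\sum_{j=0}^qh^jX_j-r,\ \psi\Big\rangle\Big|\le Ch\|r\|_{L^1(\operatorname{supp}\psi)}+Ch^{q+1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $N=\lceil(q+1)/\eta\rceil$, and let $U_h^N$ be $U_h$ truncated after $h^N$.

We first rescale. The field $F(x)=Y(\ell x)$ satisfies $|F|\le M$ and $|\nabla^jF|\le M\ell$ for $1\le j\le K$. Also $V(\ell x)=V_{h/\ell}[F](x)$, and $h/\ell=h^\eta\to0$.

For steps $\tau$ in a fixed small interval around zero, the stage equations for $F$ are a uniform contraction. By the implicit function theorem, the stages have bounded derivatives in $(x,\tau)$ up to order $K$. Every derivative of positive order of $g_i=F(x+\tau\zeta_i(g))$ is a sum of terms that contain a derivative of $F$. It is therefore $O(\ell)$. Scaling back gives
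\begin{equation}\label{Vb}
|V|\le C,\qquad |\nabla^jV|\le C\ell^{1-j}\quad(1\le j\le K).
\end{equation}
The field $W=\int_0^1X\circ\varphi_{\theta h}\,d\theta$ and the function $\psi$ obey the same bounds, since $\ell\le1$.

Because $K\ge2N+1$, the function $\tau\mapsto U_\tau^N[V_\tau[F]](x)$ has $N+1$ bounded derivatives. Its Taylor polynomial of degree $N$ is the constant $F(x)$. Set $\tau=h/\ell$ and use that $U_j$ has weight $j$ to scale back. We obtain
\[
U_h^N[V]=Y+O(h^{\eta(N+1)})=Y+O(h^{q+1}).
\]
Taylor's theorem and (\ref{imde}) also give $U_h^N[W]=\sum_{j\le q}h^jX_j+O(h^{q+1})$. Subtracting, we find that, uniformly in $x$,
\begin{equation}\label{diff}
Y-\sum_{j=0}^qh^jX_j-r=\sum_{j=1}^Nh^j\big(U_j[V]-U_j[W]\big)+O(h^{q+1}).
\end{equation}

Now write
\[
U_j[V]-U_j[W]=\int_0^1\frac{d}{d\theta}U_j[W+\theta r]\,d\theta=\sum_{|\alpha|\le j}C_{j\alpha}\,\partial^\alpha r .
\]
The matrix $C_{j\alpha}$ is an average over $\theta$ of expressions of weight $j-|\alpha|$ in $W+\theta r$. Integration by parts gives
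\[
\langle C_{j\alpha}\partial^\alpha r,\psi\rangle=\langle r,(-\partial)^\alpha(C_{j\alpha}^\top\psi)\rangle .
\]
Each term of $\partial^\alpha(C_{j\alpha}^\top\psi)$ is an average of a bounded factor times $m\ge1$ derivatives of $W+\theta r$ or $\psi$. The orders of these derivatives are positive and sum to $j$. By (\ref{Vb}), the term is $O(\ell^{m-j})=O(\ell^{1-j})$. Since $h^j\ell^{1-j}\le h$, pairing (\ref{diff}) with $\psi$ proves (\ref{key}).
\end{proof}

If $\kappa=0$, then $X_q\in\nabla H^1(\Omega)$, contrary to the definition of $q$. So $\kappa>0$. The fields $Y,X_0,\dots,X_{q-1}$ are gradients on $\Omega$. For divergence-free $\psi$, estimate (\ref{key}) therefore becomes
\begin{equation}\label{key2}
\big|h^q\langle X_q,\psi\rangle+\langle r,\psi\rangle\big|\le Ch\|r\|_{L^1(\operatorname{supp}\psi)}+Ch^{q+1}.
\end{equation}

{\bf Proof of (i).} If $\psi$ is divergence-free with $\|\psi\|_{L^2}=1$, then (\ref{key2}) gives
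\[
(1+Ch)\|r\|_{L^2(\Omega)}\ge h^q\big(|\langle X_q,\psi\rangle|-Ch\big).
\]
Take the infimum over $G$, let $h\to0$, and then take the supremum over $\psi$. This yields $\liminf h^{-q-1}\inf_G\Es(G)\ge\kappa$.

For the upper bound fix $\varepsilon>0$. For $1\le j<q$, integration along rays from the center of $\Omega$, followed by a cutoff, gives $u_j\in C_c^\infty(\R^d)$ with $X_j=-\nabla u_j$ on $\Omega$. By density in $H^1(\Omega)$, there is $u_q\in C_c^\infty(\R^d)$ with $\|X_q+\nabla u_q\|_{L^2(\Omega)}\le\kappa+\varepsilon$. The potential $G=f+\sum_{j=1}^qh^ju_j$ lies in $\Gh$ for small $h$, and on $\Omega$
\[
Y=\sum_{j=0}^qh^jX_j-h^q(X_q+\nabla u_q).
\]
Taylor expansion and $V_h[\widetilde X]=W_h[X]$ give $r=-h^q(X_q+\nabla u_q)+O(h^{q+1})$ uniformly on $\Omega$. Hence the upper limit is at most $\kappa+\varepsilon$.

{\bf Proof of (ii).} Let $e_n=\Psi^n-\varphi_{nh}$ and
\[
\mathcal E=h\sum_{1\le n\le T/h}\|e_n\|_{L^1(\Omega)}\le C\Et(G).
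\]
Since $V$ is uniformly Lipschitz,
\begin{equation}\label{rec}
\big|e_{n+1}-e_n-h\,r\circ\varphi_{nh}\big|\le Ch|e_n|,\qquad e_0=0.
\end{equation}
Fix a divergence-free test field $\psi$ with $\langle X_q,\psi\rangle\ne0$, and let $\Sigma$ be its support. Choose $T_0\in(0,T)$ so that $\varphi_{-t}(\Sigma)\subset\Omega$ for $0\le t\le T_0$.

For $0\le nh\le T_0$, a change of variables and (\ref{rec}) give
\[
h\|r\|_{L^1(\Sigma)}\le C\big(\|e_n\|_{L^1(\Omega)}+\|e_{n+1}\|_{L^1(\Omega)}\big).
\]
Averaging over these $n$ yields $h\|r\|_{L^1(\Sigma)}\le C\mathcal E$.

Next take $\omega\in C_c^\infty(0,T_0)$ with integral one, and set
\[
\chi_n=\omega(nh)\,(\psi\circ\varphi_{nh})\det\nabla\varphi_{nh}.
\]
These fields are supported in $\Omega$, with $|\chi_n|\le C$ and $|\chi_n-\chi_{n-1}|\le Ch$. We change variables, use (\ref{rec}) and sum by parts:
\begin{align*}
\Big(h\sum_{n\ge0}\omega(nh)\Big)\langle r,\psi\rangle
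&=\sum_{n\ge0}\langle h\,r\circ\varphi_{nh},\chi_n\rangle\\
&=-\sum_{n\ge1}\langle e_n,\chi_n-\chi_{n-1}\rangle+O(\mathcal E)=O(\mathcal E).
\end{align*}
The Riemann sum on the left tends to one. Thus (\ref{key2}) gives $h^q|\langle X_q,\psi\rangle|\le C\mathcal E+Ch^{q+1}$, which proves (ii).

{\bf Proof of (iii).} Here $\|h^{-q}r\|_{L^2(\Omega)}\to\kappa$. Any weak limit point $\bar r$ of $h^{-q}r$ has norm at most $\kappa$, and (\ref{key2}) gives $\Ler\bar r=-\Ler X_q$. Since $\|\Ler X_q\|=\kappa$, this forces $\bar r=-\Ler X_q$. Dividing (\ref{key}) by $h^q$ proves the stated convergence.

If $\dv X_q\not\equiv0$, then $X_q\ne\Ler X_q$. Let the $j$-th field be the first nonzero one on $\Omega$ in the list $X_1,\dots,X_{q-1},X_q-\Ler X_q$, and choose a test field $\psi$ not orthogonal to it. Then $|\langle Y-X,\psi\rangle|\ge ch^j\ge ch^q$ for small $h$, which gives the $L^1$ bound. \qed

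\section{Proof of Theorem \ref{rk}}\label{pf2}

The first lemma contains the barrier. It assumes no relation between the $c_i$ and the $a_{ij}$, which will matter in Appendix \ref{pf3}.

\begin{lemma}\label{barrier}
Let $a_{ij},b_i,c_i$ be real, with $\sum_ib_i=1$ and at most $s$ distinct values $c_i$. Then the series $D$ in (\ref{D}) has a nonzero term of total degree at most $2s-1$.
\end{lemma}

\begin{proof}
For a power series $H(z,w)$ and polynomials $P,Q$, define
\[
[H;P,Q]=P(\partial_z)Q(\partial_w)H\big|_{z=w=0},
\]
and define $[H;P]$ in the same way for one variable. Then $[e^{tz+t'w};P,Q]=P(t)Q(t')$. Also $[zH;P,Q]=[H;P',Q]$. Multiplying $H$ by $\rho(z)$ therefore has the same effect as replacing $P$ by $\rho(d/dt)P$.

Let $\pi$ be a monic real polynomial of degree $s$ that vanishes at every $c_i$. Since $\rho(0)=1$, there is a monic real polynomial $P$ of degree $s$ with $\rho(d/dt)P=\pi$. From $B_0=\rho B$ we get
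\[
\int_0^1P(t)\,dt=[B_0;P]=[B;\pi]=\sum_ib_i\pi(c_i)=0.
\]
Hence the primitive $\int_0^tP$, which has degree $s+1$, vanishes at $0$ and $1$. We can write
\[
\int_0^tP=t(1-t)Q(t),\qquad Q\ne0,\qquad \deg Q=s-1.
\]

Both $\rho(w)A(z,w)$ and $\rho(w)A(w,z)$ are sums of terms $e^{c_iz}H_i(w)$. After multiplication by $\rho(z)$, such a term contributes $\pi(c_i)[H_i;Q]=0$ to the pairing with $P,Q$. Only $A_0$ remains, and so
\[
[D;P,Q]=\int_0^1\!\!\int_0^1\operatorname{sgn}(t-t')P(t)Q(t')\,dt\,dt'.
\]
The integral of $\operatorname{sgn}(t-t')P(t)$ over $t$ equals $-2\int_0^{t'}P$. Therefore
\[
[D;P,Q]=-2\int_0^1t(1-t)Q(t)^2\,dt<0.
\]
The left side involves only coefficients of $D$ of total degree at most $\deg P+\deg Q=2s-1$.
\end{proof}

Let $D_\nu$ be the homogeneous part of $D$ of lowest degree $\nu$. It is antisymmetric and nonzero. The next lemma lets a single potential detect every possible $D_\nu$. From now on $\xi,\xi'$ are independent standard normal variables.

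\begin{lemma}\label{gauss}
For $\gamma\in\{0,1\}$, the function
\[
I_\gamma(t)=\E\Big[(1+\gamma\xi\xi')(\xi'-\xi)D_\nu(\xi,\xi')\,e^{(\xi+\xi')t}\Big]
\]
is $e^{t^2}$ times a nonzero polynomial.
\end{lemma}

\begin{proof}
The variables $\sigma=(\xi+\xi')/\sqrt2$ and $\delta=(\xi'-\xi)/\sqrt2$ are independent standard normals, and $\xi\xi'=(\sigma^2-\delta^2)/2$. The polynomial $(\xi'-\xi)D_\nu$ is nonzero, homogeneous and even in $\delta$. So it equals
\[
\sum_{m\ge m_0}d_m\sigma^{\nu+1-2m}\delta^{2m},\qquad d_{m_0}\ne0.
\]
Multiply by $1+\gamma\xi\xi'$ and average over $\delta$. The result is a polynomial $\Lambda(\sigma)$. Its leading coefficient is $d_{m_0}\E\delta^{2m_0}$ if $\gamma=0$, and half of this if $\gamma=1$. Thus $\Lambda\ne0$. Finally,
\[
I_\gamma(t)=\E\big[\Lambda(\sigma)e^{\sqrt2\sigma t}\big]=e^{t^2}\,\E\,\Lambda(\sigma+\sqrt2t),
\]
and the last expectation is a polynomial in $t$ of the same degree as $\Lambda$.
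\end{proof}

{\bf Expansion around a uniform flow.} Let $\mathbf e$ be the first coordinate vector. Consider a finite sum
\[
F=\mathbf e+\sum_\alpha v_\alpha e^{k_\alpha\cdot x},\qquad v_\alpha,k_\alpha\in\R^d,\qquad z_\alpha=k_\alpha\cdot\mathbf e.
\]
The stages satisfy $g_i=F\big(x+hc_i\mathbf e+h\sum_ja_{ij}(g_j-\mathbf e)\big)$. Up to terms of degree at least three in the amplitudes $v_\alpha$, this gives
\begin{align*}
V_h[F]={}&\mathbf e+\sum_\alpha B(hz_\alpha)v_\alpha e^{k_\alpha\cdot x}\\
&+h\sum_{\alpha,\beta}A(hz_\alpha,hz_\beta)(k_\alpha\cdot v_\beta)v_\alpha e^{(k_\alpha+k_\beta)\cdot x}.
\end{align*}
Picard iteration gives the same formula for $W_h[F]$, with $B_0,A_0$ in place of $B,A$.

Let $X$ be a field of this form, and solve $V_h[\widetilde X]=W_h[X]$ degree by degree in the amplitudes. The linear part of $\widetilde X$ is
\begin{equation}\label{lin}
\sum_\alpha\rho(hz_\alpha)v_\alpha e^{k_\alpha\cdot x},
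\end{equation}
and the quadratic part is
\begin{equation}\label{quad}
h\sum_{\alpha,\beta}\frac{\Gamma(hz_\alpha,hz_\beta)}{B(hz_\alpha+hz_\beta)}(k_\alpha\cdot v_\beta)v_\alpha e^{(k_\alpha+k_\beta)\cdot x}.
\end{equation}

Now take $X=\mathbf e+\nabla v$ with $v=\sum_\alpha\varepsilon_\alpha e^{z_\alpha x_1+x_2}$. Then $k_\alpha=(z_\alpha,1,0,\dots,0)$ and $v_\alpha=\varepsilon_\alpha k_\alpha$. With $\curl F=\partial_1F_2-\partial_2F_1$, we have
\[
\curl\big(k_\alpha e^{(k_\alpha+k_\beta)\cdot x}\big)=(z_\beta-z_\alpha)e^{(k_\alpha+k_\beta)\cdot x}.
\]
Symmetrizing the curl of (\ref{quad}) in $\alpha,\beta$ replaces $\Gamma$ by $D/2$. Since $D$ starts in degree $\nu$ and $B(0)=1$, the part of $\curl X_{\nu+1}$ that is quadratic in $v$ equals
\begin{equation}\label{curl}
\frac12\sum_{\alpha,\beta}\varepsilon_\alpha\varepsilon_\beta(1+z_\alpha z_\beta)(z_\beta-z_\alpha)D_\nu(z_\alpha,z_\beta)\,e^{(z_\alpha+z_\beta)x_1+2x_2}.
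\end{equation}

{\bf The potential $f_2$.} For a Runge--Kutta method, $X_j$ is a polynomial in $X$ and its derivatives, homogeneous of degree $j+1$. Thus (\ref{curl}) is the value of a bilinear differential operator with constant coefficients. By differentiation under the integral sign, it extends from finite sums to
\[
v=-\exp(x_2+x_1^2/2)=-\E\,e^{\xi x_1+x_2},
\]
for which $X=-\nabla f_2$. The quadratic part of $\curl X_{\nu+1}$ is then $\frac12e^{2x_2}I_1(x_1)$.

The part of degree $m$ in $v$ is $e^{mx_2}$ times a function of $x_1$, so different degrees cannot cancel on an open set. By Lemma \ref{gauss}, $\curl X_{\nu+1}(x_0)\ne0$ at some $x_0\in\Omega$. With Lemma \ref{barrier}, this gives $q(f_2)\le\nu+1\le2s$. The Gauss method has order $2s$, so equality holds for it.

Finally, for the potential $f+\lambda f_2$, the number $\curl X_{\nu+1}(x_0)$ is a polynomial in $\lambda$. By homogeneity its coefficient of $\lambda^{\nu+2}$ is the nonzero value just found. It therefore has at most $\nu+2\le2s+1$ roots. \qed

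\section{Proof of Theorem \ref{iso}}\label{pf3}

The argument concerns only Taylor coefficients in $h$. We may therefore use the formula for $f_3$ without a cutoff, and solve (\ref{solver}) locally near $h=0$.

Write $x=(t,x_\perp)$ with $x_\perp\in\R^{d-1}$, and let $R_0(t,x_\perp)=(t,-x_\perp)$. Call a field $F$ \emph{axial} if $F(t,0)=\mathbf e$ for all $t$ and $F\circ R_0=R_0F$. Its Jacobian on the axis then has the block form $\operatorname{diag}(0,S_F(t))$. The field $X=-\nabla f_3$ is axial, with
\[
S_X(t)=e^{t^2/2}(H_0+tH_1)=\E\big[(H_0+\xi H_1)e^{\xi t}\big].
\]
Here
\[
H_0=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad H_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
padded with zeros if $d>3$. These matrices do not commute.

{\bf Reduction to a linear problem.} The orthogonal maps that fix $\mathbf e$ also fix $\zeta_i(\mathbf e,\dots,\mathbf e)$. So this vector equals $c_i\mathbf e$ for some real $c_i$. The derivative of $\zeta_i$ in its $j$-th argument at $(\mathbf e,\dots,\mathbf e)$ commutes with the same maps. It therefore preserves $\mathbf e^\perp$ and acts there as a scalar. Call this scalar $a_{ij}$ for $i\ge1$, and $b_j$ for $i=0$. Consistency gives $\sum_jb_j=1$. Define $A,B,\rho,\Gamma,D,\nu$ from these numbers. Lemma \ref{barrier} gives $\nu\le2s-1$.

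If $F$ is axial, then $g_i=\mathbf e$ solves the stage equations on the axis. By isotropy and uniqueness of the stages, $V_h[F]$ is axial. Differentiating (\ref{solver}) in $x_\perp$ on the axis gives
\begin{equation}\label{mat}
S_{V_h[F]}(t)=\sum_ib_iZ_i,\qquad Z_i=S_F(t+c_ih)\Big(I+h\sum_ja_{ij}Z_j\Big).
\end{equation}
The field $W_h[F]$ is axial too. By the variational equation, $S_{W_h[F]}(t)=(Z(h)-I)/h$, where $Z'(\tau)=S_F(t+\tau)Z(\tau)$ and $Z(0)=I$.

Every truncation of $\widetilde X$ is axial. Indeed, if $F=\sum_{i<j}h^iX_i$ is axial, then $X_j$ is the coefficient of $h^j$ in $W_h[X]-V_h[F]$. It therefore vanishes on the axis and commutes with $R_0$.

It follows that the formal series $\widetilde S=S_{\widetilde X}$ is determined by (\ref{mat}) and the equation $S_{V_h[\widetilde X]}=S_{W_h[X]}$. Its coefficients are noncommutative polynomials, with constant coefficients, in $S_X$ and its derivatives.

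{\bf The antisymmetric part.} First let $S_F=\sum_\alpha C_\alpha e^{z_\alpha t}$ be a finite sum. Up to cubic terms, (\ref{mat}) gives
\[
S_{V_h[F]}=\sum_\alpha B(hz_\alpha)C_\alpha e^{z_\alpha t}+h\sum_{\alpha,\beta}A(hz_\alpha,hz_\beta)C_\alpha C_\beta e^{(z_\alpha+z_\beta)t}.
\]
The exact flow gives the same formula with $B_0,A_0$. So if $S_X$ is such a sum, the quadratic part of $\widetilde S$ is
\begin{equation}\label{quad3}
h\sum_{\alpha,\beta}\frac{\Gamma(hz_\alpha,hz_\beta)}{B(hz_\alpha+hz_\beta)}C_\alpha C_\beta e^{(z_\alpha+z_\beta)t}.
\end{equation}
For symmetric $C_\alpha$, the quadratic part of the coefficient of $h^{\nu+1}$ in $\widetilde S-\widetilde S^\top$ is therefore
\[
\frac12\sum_{\alpha,\beta}D_\nu(z_\alpha,z_\beta)(C_\alpha C_\beta-C_\beta C_\alpha)e^{(z_\alpha+z_\beta)t}.
\]
By bilinearity this extends to the Gaussian average that represents $S_X$ for $f_3$. There it equals
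\[
\tfrac12I_0(t)\,(H_0H_1-H_1H_0).
\]
By Lemma \ref{gauss}, this is $e^{t^2}$ times a nonzero matrix polynomial.

The part of degree $m$ in $S_X$ is $e^{mt^2/2}$ times a matrix polynomial. For different $m$ these are entire functions with different growth, so they cannot cancel on an interval. Hence the Jacobian of $X_{\nu+1}$ is not symmetric at some point of the axis in $\Omega$. This proves $q(f_3)\le\nu+1\le2s$. \qed

{\bf Proof of Remark \ref{bea}.} Exchanging the roles of $V_h$ and $W_h$ replaces the factor $\Gamma(z,w)/B(z+w)$ in (\ref{quad}) and (\ref{quad3}) by
\[
-\frac{\Gamma(z,w)}{\rho(z)\rho(w)B_0(z+w)}.
\]
The denominator is symmetric and equals one at the origin. So $D_\nu$ is replaced by $-D_\nu$, and the rest of both proofs is unchanged. \qed

\begin{thebibliography}{99}

\bibitem{BD} D. Barrett and B. Dherin, \emph{Implicit gradient regularization}, International Conference on Learning Representations, 2021.

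\bibitem{B64} J. C. Butcher, \emph{Implicit Runge--Kutta processes}, Math. Comp. \textbf{18} (1964), 50--64.

\bibitem{B08} J. C. Butcher, \emph{Numerical methods for ordinary differential equations}, 2nd ed., Wiley, 2008.

\bibitem{CHV} P. Chartier, E. Hairer, and G. Vilmart, \emph{Numerical integrators based on modified differential equations}, Math. Comp. \textbf{76} (2007), 1941--1953.

\bibitem{CM} P. Chartier and A. Murua, \emph{Preserving first integrals and volume forms of additively split systems}, IMA J. Numer. Anal. \textbf{27} (2007), 381--405.

\bibitem{DM} M. David and F. M\'ehats, \emph{Symplectic learning for Hamiltonian neural networks}, J. Comput. Phys. \textbf{494} (2023), 112495.

\bibitem{DP} J. R. Dormand and P. J. Prince, \emph{A family of embedded Runge--Kutta formulae}, J. Comput. Appl. Math. \textbf{6} (1980), 19--26.

\bibitem{HL} E. Hairer and C. Lubich, \emph{Energy-diminishing integration of gradient systems}, IMA J. Numer. Anal. \textbf{34} (2014), 452--461.

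\bibitem{HS} A. R. Humphries and A. M. Stuart, \emph{Runge--Kutta methods for dissipative and gradient dynamical systems}, SIAM J. Numer. Anal. \textbf{31} (1994), 1452--1485.

\bibitem{IQT} A. Iserles, G. R. W. Quispel, and P. S. P. Tse, \emph{B-series methods cannot be volume-preserving}, BIT \textbf{47} (2007), 351--378.

\bibitem{LT} B.-Z. Lu and R. Tsai, \emph{Artifacts of numerical integration in learning dynamical systems}, arXiv:2507.14491 (2025).

\bibitem{Mag} W. Magnus, \emph{On the exponential solution of differential equations for a linear operator}, Comm. Pure Appl. Math. \textbf{7} (1954), 649--673.

\bibitem{RWQD} M. Rosca, Y. Wu, C. Qin, and B. Dherin, \emph{On a continuous time model of gradient descent dynamics and instability in deep learning}, arXiv:2302.01952 (2023).

\bibitem{SS} C. Sch\"otz and M. Siebel, \emph{Lower bounds for nonparametric estimation of ordinary differential equations}, arXiv:2407.14993 (2024).

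\bibitem{Tem} R. Temam, \emph{Navier--Stokes equations: theory and numerical analysis}, North-Holland, 1977.

\bibitem{TGL} X. Tian, B. Ganapathysubramanian, and H. Liu, \emph{Data-driven optimal control with neural network modeling of gradient flows}, arXiv:2312.01165 (2023).

\bibitem{ZJT} A. Zhu, P. Jin, and Y. Tang, \emph{Deep Hamiltonian networks based on symplectic integrators}, arXiv:2004.13830 (2020).

\bibitem{ZJZT} A. Zhu, P. Jin, B. Zhu, and Y. Tang, \emph{On numerical integration in neural ordinary differential equations}, International Conference on Machine Learning, 2022, arXiv:2206.07335.

\end{thebibliography}
\end{document}
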